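\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lmin}{\lambda_{\mathrm{min}}}
\newcommand{\lmax}{\lambda_{\mathrm{max}}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Leb}{Leb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The Price of Frequentist Validity for Adaptively Collected Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For adaptively collected data, the Bernstein--von Mises theorem of Du, Nair and Janson shows that credible sets merge with Wald sets, and so lose frequentist validity whenever Wald sets do. Those authors ask whether a data-dependent prior can make Bayesian uncertainty quantification valid under every sampling rule. We show that it can, and we determine how large the resulting sets must be. In adaptive linear regression with $p$ parameters and $n$ observations, the least worst-case volume of an always-valid set, relative to the Wald set, has exact order $(\log n)^{e_p}\sqrt{\log\log n}$, where $e_1=0$, $e_2=1/4$, and $e_p=(p-2)/2$ for $p\ge3$. For $p\ge2$ this order is attained by a slice of a hollow shell, and no convex set attains it. The standard self-normalized ellipsoid, of relative volume $(\log n)^{p/2}$, is thus too large by a power of $\log n$. We also find the least possible radius, including its constant. It is $\frac12\sqrt{(p-1)\log n}$, half of what is needed around the least squares estimator. The upper bound comes from a new time-uniform inequality for a damped form of recursive least squares, and the matching lower bound holds even when the sampling rule is known.
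\end{abstract}

\section{Introduction}

Adaptive clinical trials, recommender systems and learning controllers all choose their next measurement after looking at earlier outcomes. Uncertainty quantification (UQ) plays two roles in such systems: it is reported once the experiment ends, and it steers exploration while the experiment runs. Both roles call for sets that are as small as validity allows. Validity is not automatic, because the Wald ellipsoid around the maximum likelihood estimator (MLE) can undercover once the stability condition of Lai and Wei \cite{laiwei} fails.

Bayesian UQ does not avoid this problem. Du, Nair and Janson \cite{dnj} proved a Bernstein--von Mises (BvM) theorem that needs no stability, so the posterior from a fixed prior inherits the failures of the Wald ellipsoid. They close by asking whether the prior can be chosen from the data in such a way that Bayesian UQ is always asymptotically frequentist-valid. A prior that depends on the data can produce any posterior, including a uselessly diffuse one. The substance of their question is therefore quantitative: how small can a set be if it must be valid under every sampling rule?

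The standard set with this property is the self-normalized ellipsoid of \cite{aps11}, which inflates the Wald ellipsoid by a factor of order $\sqrt{\log n}$ in every direction. Existing lower bounds show that such a factor is needed in one direction. They do not determine the least volume, and they leave open whether least squares is the right center.

\paragraph{Contributions} This paper settles both questions in every fixed dimension. In Section~\ref{sec:volume} we find the exact order of the least volume of an always-valid set, give an explicit set that attains it, and turn that set into a data-dependent prior. We also find the exact order for convex sets, which is strictly larger when $p\ge2$. In Section~\ref{sec:radius} we find the least radius with its sharp constant. It is half the radius required around the MLE, so the center singled out by the BvM theorem is the wrong one for worst-case frequentist inference. Along the way we improve the inequality of \cite{aps11} under its original assumptions and at the same computational cost. Section~\ref{sec:bandits} gives the least volume for multi-armed and linear bandits.

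\paragraph{Notation and Terminology.} We use the model of \cite{dnj}, with the noise variance scaled to one. At time $j$, a \emph{sampling rule} $\Lambda$ draws a covariate $x_j\in\R^p$ from a distribution $\Lambda(\cdot\mid H_{j-1})$ depending on the history $H_{j-1}=((x_i,y_i))_{i<j}$. We then observe $y_j=x_j^\top\beta+\varepsilon_j$, where $\varepsilon_j\sim\n(0,1)$ is independent of $(H_{j-1},x_j)$. Write $\p_{\beta,\Lambda}$ for the law of the data, $(\X_n,\y_n)$ for the design matrix and responses, $J_n=\X_n^\top\X_n$, $\hat\beta_n=J_n^{-1}\X_n^\top\y_n$, and $\|v\|_J^2=v^\top Jv$.

Except in Theorem~\ref{thm:ineq}, all rules satisfy $\|x_j\|\le1$, and $n\ge16$. Sets $C_n=C_n(H_n)$ are \emph{always valid} at level $\alpha$ if
\[
\liminf_{n\to\infty}\p_{\beta,\Lambda^n}(\beta\in C_n)\ge1-\alpha
\]
for every $\beta$ and every sequence of rules $(\Lambda^n)$. We measure size by
\[
\Vol(C_n)=\Leb(C_n)\sqrt{\det J_n},\qquad \Rad(C_n)=\inf_{b}\sup_{\beta\in C_n}\|\beta-b\|_{J_n}.
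\]
For the Wald ellipsoid both quantities are constants depending only on $p$ and $\alpha$.

\section{Background}\label{sec:background}

Lai and Wei \cite{laiwei} proved that least squares is consistent when $\lmin(J_n)\to\infty$ and $\log\lmax(J_n)=o(\lmin(J_n))$, and their Example~1 shows that it can fail at the boundary of this condition. The general BvM theorem of \cite{dnj} assumes the same condition. Its finite-sample counterpart is the self-normalized bound \cite{dlp,aps11}, in which the squared error of the ridge estimator is at most a log-determinant plus lower-order terms. Later work has sharpened the lower-order terms \cite{flynn} and replaced the log-determinant by a condition number \cite{wwr}. Lattimore \cite{lattimore} showed in continuous time that the bound of \cite{aps11} cannot be improved in general. Chen et al.\ \cite{chen} showed that without bounds on the covariates the self-normalized error can grow linearly in $n$, so some normalization such as ours is needed. These negative results concern the least squares error.

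Other centers have been used. Online debiasing and adaptive estimating equations \cite{deshpande,khamaru,alee} reweight the data predictably in order to restore asymptotic normality. The closest work to ours is that of Khamaru et al.\ \cite{khamaru}, who also give minimax lower bounds, over all procedures, showing that a logarithmic inflation of the error and of interval length is unavoidable. Theorem~\ref{thm:radius} identifies the sharp constant for intervals. A bound on length does not constrain volume, and we know of no earlier result determining the least volume. For a single mean, the factor $\sqrt{\log\log n}$ is classical \cite{farrell,howard}. Priors that induce frequentist coverage in one fully specified experiment were studied in \cite{muller}; here the rule is unknown.

Our upper bounds use two existing devices. The martingale $M_n$ of Section~\ref{sec:volume} is the one that underlies online-to-confidence-set conversions \cite{aps12}, where it is used to bound an error from above and so yields an ellipsoid. We invert it on both sides. The recursion of Section~\ref{sec:radius} is a form of the online Newton step \cite{hazan}, which has served as the center of confidence sets before \cite{zhang}, and at $\eta=1/2$ its gain is the reduced gain of square-root filtering \cite{whitaker}. To our knowledge, the observation that this damping beats least squares, and is optimal, is new.

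\section{Optimal Volume on Adaptive Linear Gaussian Data}\label{sec:volume}

Let $\bar\beta_j=(I+J_j)^{-1}\X_j^\top\y_j$ be the ridge estimator, with $\bar\beta_0=0$, and define
\[
M_n(\beta)=\sum_{j=1}^n(y_j-x_j^\top\beta)\,x_j^\top(\bar\beta_{j-1}-\beta),\qquad
S_n(\beta)=\sum_{j=1}^n(y_j-x_j^\top\beta)\,x_{j,1}.
\]
Put $G=(p+1)\log(1+n)$ and $L=\log\big(6(1+\log_2n)/\alpha\big)$. When $\lmin(J_n)\ge1$, let
\begin{equation}\label{eq:set}
C_n^\star=\Big\{\beta:\ \|\beta-\bar\beta_n\|_{J_n}^2\le\frac{3G}{\alpha},\quad |M_n(\beta)|\le\sqrt{\frac{6G}{\alpha}},\quad |S_n(\beta)|\le2\sqrt{L\,(J_n)_{11}}\Big\},
\end{equation}
and otherwise let $C_n^\star=\R^p$. Our first result says that the volume of this set has the best possible order, namely
\[
v_{n,p}=(\log n)^{e_p}\sqrt{\log\log n},\qquad e_1=0,\quad e_2=\tfrac14,\quad e_p=\tfrac{p-2}{2}\ \text{ for }p\ge3.
\]

\begin{theorem}\label{thm:volume}
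Fix $p\ge1$ and $\alpha\in(0,1)$.
\begin{enumerate}[(a)]
\item For every rule and every $\beta$ with $\|\beta\|^2\le\log n$, we have $\p_{\beta,\Lambda}(\beta\in C_n^\star)\ge1-\alpha$. In particular, $C_n^\star$ is always valid. There is a constant $A=A(p,\alpha)$ such that $\Vol(C_n^\star)\le Av_{n,p}$ on every trajectory with $\lmin(J_n)\ge1$.

\item There are rules $\Lambda^n_\beta$, indexed by $n$ and $\beta$, such that $\lmin(J_n)/\log n\to\infty$ in $\p_{\beta,\Lambda^n_\beta}$-probability and the following holds. For every $\epsilon>0$ there is a $c>0$ such that, for all always-valid sets $C_n$ and every probability density $g$ on $\R^p$,
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\int\p_{\beta,\Lambda^n_\beta}\big(\Vol(C_n)\ge c\,v_{n,p}\big)\,g(\beta)\,d\beta\ \ge\ 1-\alpha-\epsilon .
\end{equation}

\item If $\alpha<1/2$, the corresponding order for convex sets is $(\log n)^{(p-1)/2}\sqrt{\log\log n}$. With this in place of $v_{n,p}$, part (a) holds for the convex set obtained by dropping the constraint on $M_n$, and part (b) holds for convex $C_n$ with $1-2\alpha-\epsilon$ on the right of \eqref{eq:lower}.
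\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{proof:volume}. The upper bound rests on a simple observation. At the true parameter, $M_n$ is a martingale with variance $O(\log n)$. As a function of $\beta$, however, it is a quadratic with leading term $\|\beta\|_{J_n}^2$. The upper constraint on $M_n$ therefore defines an ellipsoid, and the lower constraint removes almost all of its interior. Parameters in the interior are rejected because they fit the data better than the truth could. For $p=2$, the constraint on $S_n$ reduces the shell to at most two short arcs, and the worst case occurs when they merge. This explains the exponent $1/4$.

For the lower bound, we construct an experiment whose information matrix grows in all directions while the data reveal almost nothing about $p-1$ of the coordinates. Each round moves part of the uncertainty about the last coordinate into the choice of the next covariate. The only trace left by the other coordinates is their norm, which enters as the variance of a Gaussian sample of size about $\log n$. They are therefore located only up to a spherical shell. The rules involved satisfy the eigenvalue condition of \cite[Theorem~1]{dnj}, and since $g$ is arbitrary the obstruction is not confined to exceptional parameters.

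We can now answer the empirical Bayes question. By the \emph{highest posterior density} (HPD) set at level $\alpha$, we mean the smallest superlevel set of the posterior density that has posterior mass at least $1-\alpha$.

\begin{corollary}\label{cor:prior}
There is a proper data-dependent prior, defined on $\{\lmin(J_n)\ge1\}$ without reference to the sampling rule, with the following property. For every $\alpha\in(0,1)$, its HPD set is asymptotically valid at level $\alpha$ for every $\beta$ and every sequence of rules under which $\p(\lmin(J_n)\ge1)\to1$, and this set satisfies $\Vol\le A'(p,\alpha)\,v_{n,p}$. No data-dependent prior achieves this validity with a smaller order of volume.
\end{corollary}

The proof is in Appendix~\ref{app:aux}. By Theorem~\ref{thm:volume}(c), an optimal posterior cannot be Gaussian, or even log-concave, when $p\ge2$.

\section{Optimal Radius on Adaptive Linear Gaussian Data}\label{sec:radius}

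Exploration algorithms and intervals for linear functionals depend on the radius of a set and not on its volume. The radius can be reduced by moving the center. Algorithm~\ref{alg:damped} is the usual recursion for ridge regression when $\eta=1$. For smaller $\eta$ it takes roughly a fraction $\eta$ of the usual step.

\begin{algorithm}[ht]
\caption{Damped Recursive Least Squares}\label{alg:damped}
\begin{algorithmic}
\State \textbf{Input} Damping $\eta\in[1/2,1]$, regularization $\lambda>0$, starting point $\tilde\beta_0\in\R^p$
\State $V_0\gets\lambda I$
\For{$j=1,2,\ldots$}
  \State $V_j\gets V_{j-1}+x_jx_j^\top$, \quad $q_j\gets x_j^\top V_{j-1}^{-1}x_j$
  \State $\tilde\beta_j\gets\tilde\beta_{j-1}+\dfrac{1-(1+q_j)^{-\eta}}{q_j}\,(y_j-x_j^\top\tilde\beta_{j-1})\,V_{j-1}^{-1}x_j$ \quad (no update if $x_j=0$)
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ineq}
Suppose that $y_j=x_j^\top\beta+\varepsilon_j$ and that, for some filtration $(\mathcal F_j)$:
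\begin{enumerate}[(i)]
\item $x_j$ is $\mathcal F_{j-1}$-measurable and $\varepsilon_j$ is $\mathcal F_j$-measurable;
\item $\E[e^{t\varepsilon_j}\mid\mathcal F_{j-1}]\le e^{t^2/2}$ for all $t\in\R$.
\end{enumerate}
Fix $\eta\in(1/2,1]$, $\lambda>0$ and $\tilde\beta_0\in\R^p$. Then with probability at least $1-\alpha$, for all $j\ge0$,
\[
\|\tilde\beta_j-\beta\|_{V_j}^2\le\lambda\|\tilde\beta_0-\beta\|^2+\eta^2\Big(\log\det(V_j/\lambda)+\frac{2}{2\eta-1}\log\frac1\alpha\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{proof:ineq}. At $\eta=1$ this is the familiar bound for ridge regression \cite{aps11,flynn}. As $\eta\downarrow1/2$, the coefficient of the log-determinant falls from $1$ to $1/4$. The gain is visible at moderate sizes. If the log-determinant is $70$ and $\alpha=0.05$, the last term is about $76$ at $\eta=1$ and about $36$ at $\eta=0.6$.

The next theorem shows that the coefficient $1/4$ cannot be improved by any method. Let
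\[
\Gamma_n=\sum_{i=1}^p\log\frac{\lambda_i(J_n)}{\lmin(J_n)},
\]
where $\lambda_i$ denotes the $i$th eigenvalue. Note that $\Gamma_n\le(p-1)\log n$ when $\lmin(J_n)\ge1$.

\begin{theorem}\label{thm:radius}
Fix $p\ge2$ and $\alpha\in(0,1/2)$.
\begin{enumerate}[(a)]
\item There are an estimator $\check\beta_n$ and a constant $A=A(p,\alpha)$ such that, for all $n$, $\beta$ and $\Lambda$,
\[
\p_{\beta,\Lambda}\Big(\lmin(J_n)\ge1\ \text{ and }\ \|\check\beta_n-\beta\|_{J_n}>\tfrac12\sqrt{\Gamma_n}+A\sqrt{\log\log n}\Big)\le\alpha .
\]
\end{enumerate}
Conversely, for every $\epsilon\in(0,1)$ there are a parameter $\beta^\circ$ and a rule $\Lambda$, neither depending on $n$, for which the following hold with $r_n=(1-\epsilon)\sqrt{(p-1)\log n}$.
\begin{enumerate}[(a)]
\setcounter{enumi}{1}
\item Let $I_n$ be intervals for the first coordinate of $\beta$ that are asymptotically valid at level $\alpha$, for each $\beta$, under this one rule. Then
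\[
\liminf_{n\to\infty}\p_{\beta^\circ,\Lambda}\Big(\lmin(J_n)\ge1\ \text{ and }\ \Leb(I_n)\ge r_n\sqrt{(J_n^{-1})_{11}}\Big)\ge1-2\alpha-\epsilon .
\]
Consequently, the same bound holds for the event $\{\lmin(J_n)\ge1,\ \Rad(C_n)\ge r_n/2\}$ whenever the sets $C_n$ are asymptotically valid under this rule.

\item The MLE satisfies $\liminf_n\p_{\beta^\circ,\Lambda}\big(\lmin(J_n)\ge1\text{ and }\|\hat\beta_n-\beta^\circ\|_{J_n}\ge r_n\big)\ge1-\epsilon$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{proof:radius}. Parts (a) and (b) show that the least worst-case radius is $(\frac12+o(1))\sqrt{(p-1)\log n}$. Part (c) shows that inflating the Wald ellipsoid, or the Gaussian posterior of the BvM theorem, costs twice as much.

The rule in parts (b) and (c) is a variant of Example~1 of \cite{laiwei}, in which each outcome is regressed on the running mean of earlier outcomes. A slope of one makes the data nearly indistinguishable from an i.i.d.\ sample with a random mean, that is, from a slope of zero. This resemblance between plug-in updating and Bayesian prediction is familiar from the theory of martingale posteriors \cite{fong}. Least squares settles on slope zero, whereas the minimax choice is the midpoint. This is the source of the factor of two.

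\begin{remark}
The same argument shows that no estimator is consistent under this rule. The failure in Lai and Wei's example is thus a property of the experiment and not only of least squares.
\end{remark}

\begin{remark}
Intersecting the sets from Theorems~\ref{thm:volume}(a) and~\ref{thm:radius}(a), each at level $\alpha/2$, gives a single set with both the optimal order of volume and the optimal radius.
\end{remark}

\section{Optimal Volume on Multi-armed and Linear Bandits}\label{sec:bandits}

Two structured cases are singled out in \cite{dnj}. In a multi-armed bandit, every $x_j$ is a standard basis vector. In a linear bandit with $\ell$ arms and $d$-dimensional contexts, $p=\ell d$ and every $x_j$ is supported on one of $\ell$ fixed blocks of $d$ coordinates. As in \cite{dnj}, the contexts may be chosen adaptively. Both structures lower the price of validity.

\begin{theorem}\label{thm:bandits}
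Restrict all sampling rules, including those in the definition of validity, to one of the following classes.
\begin{enumerate}[(i)]
\item Multi-armed bandits with $p$ arms, in which case let $v_n=(\log\log n)^{(p-1)/2}$.
\item Linear bandits with $\ell$ arms and $d$-dimensional contexts, in which case let $v_n=v_{n,d}^{\,\ell}$.
\end{enumerate}
Then there are always-valid sets with $\Vol\le A(p,\alpha)\,v_n$ whenever $\lmin(J_n)\ge1$, and Theorem~\ref{thm:volume}(b) holds with $v_n$ in place of $v_{n,p}$.
\end{theorem}

The proof is in Appendix~\ref{proof:bandits}.

\section{Discussion and Future Work}

A data-dependent prior can make Bayesian UQ valid under every sampling rule, and we have determined the worst-case cost in both volume and radius. The optimal procedures use the order in which the observations arrived, which the likelihood discards. They are therefore not recalibrations of the Wald ellipsoid or of a fixed-prior posterior.

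Several questions remain. Our volume bounds are sharp only up to constants depending on $p$ and $\alpha$, and the thresholds in \eqref{eq:set} have not been tuned for practical use. The lower bound on volume, unlike the one on radius, concerns procedures that do not know the sampling rule, and we have not determined the least volume for a general linear design when the rule is known. It would also be useful to know whether damping helps as much in generalized linear models.

\begin{thebibliography}{99}\small

\bibitem{aps11} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem{aps12} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Online-to-confidence-set conversions and application to sparse stochastic bandits. In \emph{AISTATS}, 2012.

\bibitem{chen} F.~Chen, J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

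\bibitem{dlp} V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 32, 2004.

\bibitem{deshpande} Y.~Deshpande, L.~Mackey, V.~Syrgkanis, and M.~Taddy. Accurate inference for adaptive linear models. In \emph{ICML}, 2018.

\bibitem{dnj} K.~Du, Y.~Nair, and L.~Janson. Bernstein--von Mises for adaptively collected data. In \emph{NeurIPS}, 2025. arXiv:2511.06639.

\bibitem{farrell} R.~H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Annals of Mathematical Statistics}, 35, 1964.

\bibitem{flynn} H.~Flynn, D.~Reeb, M.~Kandemir, and J.~Peters. Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. In \emph{NeurIPS}, 2023.

\bibitem{fong} E.~Fong, C.~Holmes, and S.~G. Walker. Martingale posterior distributions. \emph{Journal of the Royal Statistical Society, Series B}, 85, 2023.

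\bibitem{hazan} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

\bibitem{howard} S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics}, 49, 2021.

\bibitem{khamaru} K.~Khamaru, Y.~Deshpande, T.~Lattimore, L.~Mackey, and M.~J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

\bibitem{laiwei} T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10, 1982.

\bibitem{lattimore} T.~Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In \emph{COLT}, 2023.

\bibitem{muller} U.~K. M\"uller and A.~Norets. Coverage inducing priors in nonstandard inference problems. \emph{Journal of the American Statistical Association}, 111, 2016.

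\bibitem{whitaker} J.~S. Whitaker and T.~M. Hamill. Ensemble data assimilation without perturbed observations. \emph{Monthly Weather Review}, 130, 2002.

\bibitem{wwr} J.~Whitehouse, Z.~S. Wu, and A.~Ramdas. Time-uniform self-normalized concentration for vector-valued processes. Preprint, 2023.

\bibitem{alee} M.~Ying, K.~Khamaru, and C.-H. Zhang. Adaptive linear estimating equations. In \emph{NeurIPS}, 2023.

\bibitem{zhang} L.~Zhang, T.~Yang, R.~Jin, Y.~Xiao, and Z.-H. Zhou. Online stochastic linear optimization under one-bit feedback. In \emph{ICML}, 2016.

\end{thebibliography}

\appendix

\section{Main Theorems}

The proofs use two lemmas, which are stated and proved in Appendix~\ref{app:lemmas}. Implicit constants may depend on $p$ and $\alpha$.

\subsection{Proof of Theorem~\ref{thm:volume}}\label{proof:volume}

\paragraph{Part (a): coverage.}
The ridge estimator is Algorithm~\ref{alg:damped} with $\eta=\lambda=1$ and $\tilde\beta_0=0$. Let $D_j=\|\bar\beta_j-\beta\|_{V_j}^2$, $g_j=x_j^\top(\bar\beta_{j-1}-\beta)$ and $c_j=(1+q_j)^{-1}=\det V_{j-1}/\det V_j$. Lemma~\ref{lem:step} gives
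\[
\E[D_j-D_{j-1}\mid H_{j-1},x_j]=1-c_j-c_jg_j^2 .
\]
Since $\|x_j\|\le1$, we have $c_j\ge1/2$ and $\sum_j(1-c_j)\le\log\det V_n\le p\log(1+n)$. Therefore
\[
\E D_n+\tfrac12\,\E\sum_jg_j^2\le\|\beta\|^2+p\log(1+n)\le G .
\]
At the true parameter $M_n(\beta)=\sum_jg_j\varepsilon_j$, so $\E M_n(\beta)^2\le2G$. By Markov's inequality, each of the first two constraints in \eqref{eq:set} fails with probability at most $\alpha/3$.

For every $t$, the variable $\exp(tS_n(\beta)-t^2(J_n)_{11}/2)$ has mean one. Hence
\begin{equation}\label{eq:chernoff}
\p\big(|S_n(\beta)|\ge x,\ (J_n)_{11}\le v\big)\le2e^{-x^2/(2v)} .
\end{equation}
Apply this with $x=2\sqrt{2^kL}$ and $v=2^{k+1}$ for $k=0,\ldots,\lfloor\log_2n\rfloor$. It follows that the third constraint fails, with $\lmin(J_n)\ge1$, with probability at most $2(1+\log_2n)e^{-L}=\alpha/3$.

\paragraph{Part (a): volume.}
In the coordinates $z=J_n^{1/2}\beta$, $\Vol$ is Lebesgue measure. The three constraints describe a ball of radius $R=\sqrt{3G/\alpha}$, a shell $\{z:|\,\|z-z_0\|^2-\varrho\,|\le w\}$ with $w=\sqrt{6G/\alpha}$ and some $z_0,\varrho$, and a slab of width $4\sqrt L$. For $p=1$ the slab gives the claim.

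For $p\ge2$, slice by hyperplanes parallel to the slab. The intersection of the shell with an affine subspace is again a shell with the same $w$. A shell in $\R$ has length at most $2\sqrt{2w}$, and a shell in $\R^2$ has area at most $2\pi w$. By Fubini's theorem,
\[
\Vol(C_n^\star)\le4\sqrt L\cdot2\sqrt{2w}\quad(p=2),\qquad
\Vol(C_n^\star)\le4\sqrt L\cdot2\pi w\,(2R)^{p-3}\quad(p\ge3).
\]
These bounds are $O(v_{n,p})$. Without the shell, the volume is at most $4\sqrt L\,(2R)^{p-1}$, which is the upper bound in part (c).

\paragraph{Part (b), Step 1: an auxiliary experiment.}
Let $m=p-1$, $K=\lfloor\frac14\log n\rfloor$ and $h=\sqrt{\log K}$, and take $n$ large. Let $a$ be uniform on
\[
\mathcal A=\{a\in\R:a^2\le K^{-1/2}\}\quad(m=1),\qquad
\mathcal A=\{a\in\R^m:\tfrac12\le\|a\|^2\le\tfrac12+K^{-1/2}\}\quad(m\ge2).
\]
When $m=0$, omit all $m$-dimensional vectors and read $\|a\|=0$ and $\Leb(\mathcal A)=1$. In every case,
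\begin{equation}\label{eq:rate}
h\,K^{m/2}\Leb(\mathcal A)\asymp v_{n,p}.
\end{equation}

Let $R_1\sim\n(0,1)$ be independent of $a$, and set $b=R_1/2$, $\theta_1=0\in\R^m$ and $\mu_1=0$. For $k\le K$, let $\nu_{k,a}$ be the law of independent variables
\[
\zeta\sim\n(0,I_m),\qquad\xi\sim\n(0,1-\|a\|^2),\qquad R\sim\n(0,1).
\]
For $K<k\le2K$, let $\nu_{k,a}$ instead have $\zeta=0$ and $\xi,R$ independent $\n(0,1)$. In both cases $\xi-\zeta^\top a+R\sim\n(0,2)$. Round $k=1,\ldots,2K$ consists of three operations.
\begin{enumerate}[1.]
\item Draw a fresh $\bar\varepsilon_k\sim\n(0,1)$ and set $Y_k=\theta_k^\top a+b+2^{-k}\bar\varepsilon_k$.
\item Draw $(\zeta_k,\xi_k,R_{k+1})$ from $\nu_{k,a}$ conditioned on $\xi_k-\zeta_k^\top a+R_{k+1}=R_k-\bar\varepsilon_k$.
\item Set $\theta_{k+1}=\theta_k+2^{-k-1}\zeta_k$ and $\mu_{k+1}=\frac12(\mu_k+Y_k)+2^{-k-1}\xi_k$.
\end{enumerate}
Let $U_k=R_k+\bar\varepsilon_k$. We claim that
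\begin{equation}\label{eq:invariant}
R_k=2^k(\theta_k^\top a+b-\mu_k),\qquad\text{and hence}\qquad Y_k=\mu_k+2^{-k}U_k .
\end{equation}
This holds for $k=1$. If it holds for $k$, then
\[
2^{k+1}(\theta_{k+1}^\top a+b-\mu_{k+1})=2R_k+\zeta_k^\top a-U_k-\xi_k=R_{k+1}.
\]

The key property of the construction is the following.
\begin{quote}
$(\ast)$ Given $a$, for every $k$ the variables $U_1,\zeta_1,\xi_1,\ldots,U_k,\zeta_k,\xi_k,R_{k+1}$ are independent. Here $U_j\sim\n(0,2)$, $R_{k+1}\sim\n(0,1)$, and $(\zeta_j,\xi_j)$ is distributed as under $\nu_{j,a}$.
\end{quote}
This is clear for $k=0$; suppose that it holds for $k-1$. Given $a$, the variables $R_k+\bar\varepsilon_k$ and $R_k-\bar\varepsilon_k$ are independent $\n(0,2)$, and are independent of $(U_j,\zeta_j,\xi_j)_{j<k}$. The second has exactly the law of the quantity on which operation~2 conditions. So $(\zeta_k,\xi_k,R_{k+1})$ has law $\nu_{k,a}$ and is independent of $U_k$ and $(U_j,\zeta_j,\xi_j)_{j<k}$. This proves $(\ast)$.

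We now add a stopping rule. Let $\phi$ be the standard normal density. After each round $k>K$, toss a coin $B_k$ with success probability $\mathbf 1\{|\xi_k|\le h\}\phi(h)/\phi(\xi_k)$. The overall success probability is $2h\phi(h)\gtrsim K^{-1/2}$, and given success $\xi_k$ is uniform on $[-h,h]$. Let $\tau$ be the first successful round, or $2K$ if there is none. By $(\ast)$ the coins are independent, so $\p(B_\tau=1)\to1$.

Let $\G$ be generated by $\tau$, the variables $U_k$ and $B_k$ for $k\le\tau$, and the variables $\zeta_k$ and $\xi_k$ for $k<\tau$. By \eqref{eq:invariant}, $\theta_k$, $\mu_k$ and $Y_k$ are $\G$-measurable for $k\le\tau$. Since $\zeta_\tau=0$, we also have
\begin{equation}\label{eq:T}
T:=2^{\tau+1}\Big(\theta_\tau^\top a+b-\tfrac12(\mu_\tau+Y_\tau)\Big)=R_\tau-\bar\varepsilon_\tau=\xi_\tau+R_{\tau+1}.
\end{equation}
On $\{B_\tau=1\}$, given $\G$ and $a$, the variable $T$ is thus the sum of a uniform variable on $[-h,h]$ and an independent standard normal variable.

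\paragraph{Step 2: embedding it in the regression model.}
Let $s=\lceil\log n\rceil$ and $u=(a,b)/s$. Implement each round $k\le\tau$ by $s^34^k$ consecutive observations at the covariate $(\theta_k,1)/\sqrt s$, and let $\bar\varepsilon_k$ be the standardized sum of their noises. The standardized sum of $x_j^\top u+\varepsilon_j$ over this batch is then $2^kY_k$. If the covariate would have norm greater than one, skip the batch and draw $\bar\varepsilon_k$ separately. Since $\max_k\|\theta_k\|=O_p(1)$, with probability tending to one no batch is skipped. The batches use at most $2s^316^K=o(n)$ observations, and we set all remaining covariates to zero.

The deviations of the noises from their batch means, and the noises at zero covariates, are independent of the auxiliary experiment given the schedule of batches, which is $\G$-measurable. Add them to $\G$. This does not change the conditional law of $(a,b)$, and it makes $(\X_n,\X_nu+\varepsilon)$ measurable with respect to $\G$. Each $\varepsilon_j$ is independent of the covariates up to time $j$ and the earlier noises, and $u\to0$ in probability. So conditions (i)--(iii) of Lemma~\ref{lem:hide} hold.

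\paragraph{Step 3: the information matrix.}
Suppose that no batch is skipped. Let $W=\sum_{k\le\tau}4^k$, $\bar\theta=W^{-1}\sum_{k\le\tau}4^k\theta_k$ and $\Sigma=\sum_{k\le\tau}4^k(\theta_k-\bar\theta)(\theta_k-\bar\theta)^\top$. For $(v,t)\in\R^m\times\R$,
\begin{equation}\label{eq:gram}
\|(v,t)\|_{J_n}^2=s^2\big(W(t+\bar\theta^\top v)^2+v^\top\Sigma v\big),\qquad\text{so}\qquad\det J_n=s^{2p}\,W\det\Sigma .
\end{equation}
Pair round $k$ with round $k+1$ for each odd $k\le K$, and use $x^2+y^2\ge(x-y)^2/2$. This gives
\[
\Sigma\succeq\sum_{k\le K,\ k\text{ odd}}\frac{4^k}{2}(\theta_{k+1}-\theta_k)(\theta_{k+1}-\theta_k)^\top=\frac18\sum_{k\le K,\ k\text{ odd}}\zeta_k\zeta_k^\top .
\]
By $(\ast)$ and the law of large numbers, $\Sigma\succeq(K/20)I_m$ with probability tending to one. On this event,
\begin{equation}\label{eq:det}
\sqrt{\det J_n}\ge s^p\,2^\tau(K/20)^{m/2}.
\end{equation}
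Moreover $\|\bar\theta\|^2\le s$, so $\|(v,t)\|^2\le(1+2s)\|v\|^2+2(t+\bar\theta^\top v)^2$. Together with \eqref{eq:gram}, this gives $\lmin(J_n)\gtrsim s^2$. Hence $\lmin(J_n)/\log n\to\infty$ in probability.

\paragraph{Step 4: the conditional density of $u$.}
By $(\ast)$, the law of the variables generating $\G$ depends on $a$ only through the density $p_a$ of $(\xi_1,\ldots,\xi_K)$, an i.i.d.\ sample from $\n(0,1-\|a\|^2)$. Let $a'$ be an independent copy of $a$, and let $\bar p=\E\,p_{a'}$. The conditional density of $a$ then satisfies $\Leb(\mathcal A)f(a\mid\G)=p_a/\bar p$. The variance ratio $r=(1-\|a\|^2)/(1-\|a'\|^2)$ satisfies $|r-1|\le4K^{-1/2}$. By Jensen's inequality and a Gaussian integral,
\[
\E\big[\Leb(\mathcal A)f(a\mid\G)\big]=\E\int\frac{p_a^2}{\bar p}\le\E\int\frac{p_a^2}{p_{a'}}=\E\big[(1-(r-1)^2)^{-K/2}\big]=O(1).
\]
By \eqref{eq:T}, on $\{B_\tau=1\}$ the density of $b$ given $\G$ and $a$ is at most $2^\tau/h$. Hence $f(u\mid\G)\le s^p2^\tau f(a\mid\G)/h$ on this event. Combining this with \eqref{eq:rate} and \eqref{eq:det}, we obtain
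\[
\frac{v_{n,p}\,f(u\mid\G)}{\sqrt{\det J_n}}=O_p(1).
\]
This is condition (iv) of Lemma~\ref{lem:hide}, and part (b) follows.

\paragraph{Part (c): the lower bound.}
For $p=1$ this follows from part (b). For $p\ge2$, repeat Steps 1--3 with $a$ uniform on the unit sphere of $\R^m$. Now $\xi_1=\cdots=\xi_K=0$, so $a$ is independent of $\G$. By \eqref{eq:T}, on $\{B_\tau=1\}$ the law of $(a,T/h)$ given $\G$ is within $O(1/h)$ in total variation of the product $\nu$ of the uniform laws on the sphere and on $[-1,1]$.

Every hyperplane has $\nu$-measure at most $1/2$. By compactness, for each $\delta\in(0,1/4)$ there is an $\omega>0$ such that every slab of width $\omega$ has $\nu$-measure at most $1/2+\delta$. A convex set of larger measure has width at least $\omega$ in every direction, so by John's ellipsoid theorem its Lebesgue measure is at least $c_p\omega^p$. The map $u\mapsto(a,T/h)$ is affine, with $\G$-measurable coefficients and Jacobian $s^p2^{\tau+1}/h$. So by \eqref{eq:det}, with probability tending to one, every $\G$-measurable convex set $D$ with $\p(u\in D\mid\G)>1/2+2\delta$ satisfies $\Vol(D)\ge c_\delta\,hK^{m/2}$.

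Apply this to the set $D_n$ of Lemma~\ref{lem:hide}. Its non-coverage probability is at most $\alpha+o(1)$, and it is at least $(1/2-2\delta)\,\p(\Vol(D_n)<c_\delta hK^{m/2})-o(1)$. Hence
\[
\limsup_n\p\big(\Vol(D_n)<c_\delta hK^{m/2}\big)\le\frac{2\alpha}{1-4\delta}.
\]
Choosing $\delta$ small and using \eqref{eq:transfer} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:ineq}}\label{proof:ineq}

Let $\kappa=(2\eta-1)/\eta^2$ and $D_j=\|\tilde\beta_j-\beta\|_{V_j}^2$. Consider a step with $x_j\ne0$, and let $c=\det V_{j-1}/\det V_j$. By Lemma~\ref{lem:step},
\[
D_j-D_{j-1}=(\rho z+w\varepsilon_j)^2-z^2,\qquad\rho=c^{\eta-1/2},\qquad w=\frac{1-c^\eta}{\sqrt{1-c}},
\]
where $z$, $\rho$ and $w$ are $\mathcal F_{j-1}$-measurable. The Cauchy--Schwarz inequality gives
\[
\frac{(1-c^\eta)^2}{\eta^2}=\Big(\int_c^1t^{\eta-1}dt\Big)^2\le\int_c^1dt\int_c^1t^{2\eta-2}dt=(1-c)\,\frac{1-c^{2\eta-1}}{2\eta-1},
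\]
that is, $\kappa w^2\le1-\rho^2$. Let $Z$ be an independent standard normal variable, so that $e^{x^2/2}=\E_Ze^{xZ}$. By assumption (ii),
\begin{align*}
\E\big[e^{\kappa(\rho z+w\varepsilon_j)^2/2}\mid\mathcal F_{j-1}\big]
&\le\E_Z\exp\big(\sqrt\kappa\,\rho zZ+\kappa w^2Z^2/2\big)\\
&\le\E_Z\exp\big(\sqrt\kappa\,\rho zZ+(1-\rho^2)Z^2/2\big)=\rho^{-1}e^{\kappa z^2/2}.
\end{align*}
It follows that
\[
\exp\Big(\frac\kappa2(D_j-D_0)-\big(\eta-\tfrac12\big)\log\det(V_j/\lambda)\Big)
\]
is a nonnegative supermartingale starting at one. By Ville's inequality, it stays below $1/\alpha$ for all $j$ with probability at least $1-\alpha$. Taking logarithms and multiplying by $2/\kappa$ gives the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:radius}}\label{proof:radius}

\paragraph{Part (a).}
Write $\eta=(1+\delta)/2$, and let $F_{\lambda,\delta}(b)$ be the output of Algorithm~\ref{alg:damped} at time $n$ when it is started at $b$. Consider all pairs of powers of two $(\lambda,\delta)$ with
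\[
\frac1{8\log n}\le\lambda\le n,\qquad\big(p\log(1+8n\log n)\big)^{-1/2}\le\delta\le1 .
\]
There are $N=O(\log^2n)$ such pairs. Put $L'=1+\log(N/\alpha)$ and $\gamma_\lambda=\log\det(I+J_n/\lambda)$. Apply Theorem~\ref{thm:ineq} to each pair, with the true $\beta$ as starting point. With probability at least $1-\alpha$, all pairs satisfy
\begin{equation}\label{eq:grid}
\|F_{\lambda,\delta}(\beta)-\beta\|_{J_n}\le r_{\lambda,\delta}:=\frac{1+\delta}2\sqrt{\gamma_\lambda+2L'/\delta}.
\end{equation}

Suppose that $\lmin(J_n)\ge1$, and choose a pair from the data as follows. Let $\lambda$ be the largest power of two not exceeding $\lmin(J_n)/(4\log n)$. Then
\[
\gamma_\lambda\le\Gamma_n+p\log(1+8\log n)\qquad\text{and}\qquad\gamma_\lambda\le p\log(1+8n\log n).
\]
If $\gamma_\lambda\le L'$, take $\delta=1$, so that $r_{\lambda,\delta}\le\sqrt{3L'}$. Otherwise let $\delta$ be the smallest power of two that is at least $\sqrt{L'/\gamma_\lambda}$. Then
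\[
r_{\lambda,\delta}\le\frac{1+\delta}2\sqrt{\gamma_\lambda}\Big(1+\frac{L'}{\delta\gamma_\lambda}\Big)\le\frac12\sqrt{\gamma_\lambda}+2\sqrt{L'} .
\]
In both cases the pair is in the grid and $r_{\lambda,\delta}\le\frac12\sqrt{\Gamma_n}+O(\sqrt{\log\log n})$.

It remains to remove the unknown starting point. The difference between two runs of the algorithm on the same data evolves as in Lemma~\ref{lem:step} with $\varepsilon=0$. Since $\rho\le1$, its $V_j$-norm does not increase. Thus, with $\vartheta=1/(2\sqrt{\log n})\le1/2$,
\[
\|F_{\lambda,\delta}(b)-F_{\lambda,\delta}(b')\|_{J_n}\le\sqrt\lambda\,\|b-b'\|\le\vartheta\,\|b-b'\|_{J_n}.
\]
Let $\check\beta_n$ be the unique fixed point of this affine contraction. On the event \eqref{eq:grid}, we have $\|\check\beta_n-\beta\|_{J_n}\le\vartheta\|\check\beta_n-\beta\|_{J_n}+r_{\lambda,\delta}$. Hence $\|\check\beta_n-\beta\|_{J_n}\le(1+2\vartheta)r_{\lambda,\delta}=r_{\lambda,\delta}+O(1)$, as required.

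\paragraph{Parts (b) and (c).}
Let $d=p-1$, and choose $t_0\ge1$ such that $d/t_0+\sqrt{d/(4t_0)}\le\epsilon$. Assign the observations cyclically to groups $i=1,\ldots,d$. Let $y_{i,t}$ be the $t$th outcome in group $i$, and put $m_{i,t}=(t+t_0)^{-1}\sum_{k\le t}y_{i,k}$. For observation $t+1$ of group $i$, the rule $\Lambda$ uses the covariate $([m_{i,t}],\mathbf e_i)/\sqrt2$, where $[\,\cdot\,]$ denotes clipping to $[-1,1]$ and $\mathbf e_i$ is the $i$th basis vector of $\R^d$.

Let $P$ be the law of the data under $\beta^\circ=(\sqrt2,0)$. Let $Q$ be their law under $\beta=(0,\sqrt2\,b)$ with $b\sim\n(0,I_d/t_0)$. Write $v_t=(t+t_0)^{-1}$. Under $Q$, the posterior of $b_i$ after $t$ observations in its group is $\n(m_{i,t},v_t)$. The conditional law of $y_{i,t+1}$ given the past is therefore
\[
\n(m_{i,t},1+v_t)\ \text{ under }Q,\qquad\n([m_{i,t}],1)\ \text{ under }P .
\]
Let $P'$ be defined like $P$ but without clipping. By the chain rule,
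\[
\mathrm{KL}(Q\,\|\,P')\le\frac d2\sum_{t\ge0}\big(v_t-\log(1+v_t)\big)\le\frac d4\sum_{t\ge0}v_t^2\le\frac d{2t_0}.
\]
The laws $P$ and $P'$ agree on the event $\Omega_n$ that no clipping occurs up to time $n$. Under $Q$, each $(m_{i,t})_t$ is a martingale with second moment at most $1/t_0$, so $Q(\Omega_n^c)\le d/t_0$ by Kolmogorov's inequality. Pinsker's inequality now gives, for all events $E_n$,
\begin{equation}\label{eq:PQ}
P(E_n)\ge Q(E_n\cap\Omega_n)-\sqrt{d/(4t_0)}\ge1-Q(E_n^c\cap\Omega_n)-\epsilon .
\end{equation}

Next we study $J_n$ under $Q$. Let $n_i$ be the size of group $i$, let $\bar m_i$ be the average of $m_{i,0},\ldots,m_{i,n_i-1}$, and let $T_n=\sum_i\sum_{t<n_i}(m_{i,t}-\bar m_i)^2$. The errors $\Delta_{i,t}=m_{i,t}-b_i$ form a centered Gaussian process with $\mathrm{Cov}(\Delta_{i,k},\Delta_{i,t})=v_t$ for $k\le t$. So $\sum_{t<n_i}\Delta_{i,t}^2$ has mean $\log n+O(1)$ and variance at most $4\sum_{t<n_i}(t+1)v_t^2=O(\log n)$. Also
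\[
\E\big[n_i(\bar m_i-b_i)^2\big]\le\frac2{n_i}\sum_{t<n_i}(t+1)v_t\le2 .
\]
Therefore both $T_n/\log n$ and $\sum_{i,t}\Delta_{i,t}^2/\log n$ converge to $d$ in $Q$-probability. On $\Omega_n$, for $(z_0,z)\in\R\times\R^d$,
\[
\|(z_0,z)\|_{J_n}^2=\frac12\Big(z_0^2T_n+\sum_in_i(z_i+z_0\bar m_i)^2\Big).
\]
Since $|\bar m_i|\le1$ there, we have $(J_n^{-1})_{11}=2/T_n$ and $\lmin(J_n)\gtrsim\log n$ on $\Omega_n$, outside a set of vanishing $Q$-probability.

For part (b), let $E_n$ be the event that $0\in I_n$, $\lmin(J_n)\ge1$ and $r_n^2(J_n^{-1})_{11}\le2$. By Fatou's lemma, $\liminf_nQ(0\in I_n)\ge1-\alpha$. So \eqref{eq:PQ} gives $\liminf_nP(E_n)\ge1-\alpha-\epsilon$. Validity at $\beta^\circ$ gives $\liminf_nP(\sqrt2\in I_n)\ge1-\alpha$. When both events occur, $\Leb(I_n)\ge\sqrt2\ge r_n\sqrt{(J_n^{-1})_{11}}$. For sets $C_n$, apply this to the smallest interval containing the first coordinates of all points of $C_n$. Its length is at most $2\Rad(C_n)\sqrt{(J_n^{-1})_{11}}$.

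For part (c), let $\mathrm{RSS}(\beta)=\|\y_n-\X_n\beta\|^2$. Under $Q$, on $\Omega_n$,
\begin{align*}
\|\hat\beta_n-\beta^\circ\|_{J_n}^2&=\mathrm{RSS}(\beta^\circ)-\mathrm{RSS}(\hat\beta_n)\ge\mathrm{RSS}(\beta^\circ)-\mathrm{RSS}(0,\sqrt2\,b)\\
&=\sum_{i,t}\Delta_{i,t}^2-2\sum_{i,t}\Delta_{i,t}(y_{i,t+1}-b_i).
\end{align*}
Given $b$, the last sum is a martingale, and its second moment is $O(\log n)$. The right side is therefore $(d+o_p(1))\log n$, and \eqref{eq:PQ} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:bandits}}\label{proof:bandits}

In both cases $J_n$ is block diagonal, so $\Vol$ is multiplicative over product sets.

\paragraph{Linear bandits.} For the upper bound, take the product of the sets \eqref{eq:set} for the $\ell$ blocks, each at level $\alpha/\ell$. For a given block, observations from the other blocks count as zero covariates, and the proof of Theorem~\ref{thm:volume}(a) applies unchanged. For the lower bound, run independent copies of the construction in Appendix~\ref{proof:volume}, one block after another. Together they use $o(n)$ observations. Both $f(u\mid\G)$ and $\det J_n$ factor over the blocks, so Lemma~\ref{lem:hide} applies with $v_n=v_{n,d}^{\,\ell}$.

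\paragraph{Multi-armed bandits.} Let $N_i$ be the number of pulls of arm $i$, and let $S_i(\beta_i)$ be the sum of $y_j-\beta_i$ over those pulls. By \eqref{eq:chernoff} and the union bound following it, for a large enough $A$ the constraints
\[
|S_i(\beta_i)|\le A\min\big\{\sqrt{N_i\log\log n},\ \sqrt n\big\},\qquad i=1,\ldots,p,
\]
all hold with probability at least $1-\alpha$. Each arm contributes a factor $O(\sqrt{\log\log n})$ to $\Vol$. Some arm has $N_i\ge n/p$, and it contributes only $O(1)$.

For the lower bound, run independent copies of the construction with $m=0$ on the first $p-1$ arms, implementing round $k$ by $s^24^k$ pulls. The batch statistics and the information are the same as before. Give all remaining pulls to arm $p$, so that $N_p\ge n/2$ for large $n$, and let $u_p\sim\n(0,1/n)$ be independent of everything else. Add the values $u_p+\varepsilon_j$ from this arm to $\G$. The conditional density of $u_p$ is then at most $\sqrt{(n+N_p)/(2\pi)}\le\sqrt{N_p}$. So Lemma~\ref{lem:hide} applies with $v_n=v_{n,1}^{\,p-1}$. \qed

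\section{Technical Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:step}
Let $V\succ0$, $x\ne0$, $q=x^\top V^{-1}x$ and $c=(1+q)^{-1}=\det V/\det(V+xx^\top)$. For $e\in\R^p$ and $\varepsilon\in\R$, let
\[
e'=e+\frac{1-c^\eta}{q}\,(\varepsilon-x^\top e)\,V^{-1}x .
\]
Then, with $z=x^\top e/\sqrt q$, $\rho=c^{\eta-1/2}$ and $w=(1-c^\eta)/\sqrt{1-c}$,
\[
\|e'\|_{V+xx^\top}^2-\|e\|_V^2=(\rho z+w\varepsilon)^2-z^2 .
\]
\end{lemma}

\begin{proof}
Let $g=x^\top e$, and write $e=e_\perp+(g/q)V^{-1}x$, so that $x^\top e_\perp=0$. Then $e'=e_\perp+(g'/q)V^{-1}x$ with $g'=c^\eta g+(1-c^\eta)\varepsilon$. The two components are orthogonal for both quadratic forms. Hence
\[
\|e\|_V^2=\|e_\perp\|_V^2+\frac{g^2}q,\qquad\|e'\|_{V+xx^\top}^2=\|e_\perp\|_V^2+\frac{g'^2}{1-c}.
\]
Finally, $1-c=cq$ implies $g'/\sqrt{1-c}=\rho z+w\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:hide}
Suppose that for each $n$ we are given covariates $\X_n$ of norm at most one, noises $\varepsilon\in\R^n$, a random vector $u\in\R^p$ and a $\sigma$-field $\G$, such that:
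\begin{enumerate}[(i)]
\item each $\varepsilon_j$ is $\n(0,1)$ and independent of $(x_1,\ldots,x_j,\varepsilon_1,\ldots,\varepsilon_{j-1})$;
\item $u\to0$ in probability;
\item $(\X_n,\X_nu+\varepsilon)$ is $\G$-measurable.
\end{enumerate}
Then for each $\beta$ there is a rule $\Lambda^n_\beta$ such that $H(\beta)=(\X_n,\X_n\beta+\varepsilon)$ has law $\p_{\beta,\Lambda_\beta^n}$. Let $C_n$ be always valid, let $\beta_*$ be independent of everything else with density $g$, and add $\beta_*$ to $\G$. Then $D_n=C_n(H(\beta_*+u))-\beta_*$ is $\G$-measurable, $\liminf_n\p(u\in D_n)\ge1-\alpha$, and for every sequence $t_n$,
\begin{equation}\label{eq:transfer}
\p(\Vol(D_n)\ge t_n)=\int\p_{\beta,\Lambda^n_\beta}(\Vol(C_n)\ge t_n)\,g(\beta)\,d\beta+o(1).
\end{equation}
Suppose in addition that:
\begin{enumerate}[(i)]
\setcounter{enumi}{3}
\item $u$ has a conditional density $f(\cdot\mid\G)$, and $v_nf(u\mid\G)/\sqrt{\det J_n}=O_p(1)$.
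\end{enumerate}
Then \eqref{eq:lower} holds with $v_n$ in place of $v_{n,p}$, for a constant $c$ that does not depend on $C_n$ or $g$.
\end{lemma}

\begin{proof}
Let $\Lambda_\beta^n(\cdot\mid H_{j-1})$ be the conditional law of $x_j$ given $(x_i,\varepsilon_i)_{i<j}$, evaluated at $\varepsilon_i=y_i-x_i^\top\beta$. By (i), this rule generates the law of $H(\beta)$ when the parameter is $\beta$. The set $D_n$ is $\G$-measurable by (iii).

The total variation distance between the laws of $(\beta_*+u,\X_n,\varepsilon)$ and $(\beta_*,\X_n,\varepsilon)$ is at most $\E\|g(\cdot-u)-g\|_{L^1}$. This tends to zero by (ii) and the continuity of translation in $L^1$, which proves \eqref{eq:transfer}. In the same way,
\[
\p(u\in D_n)=\int\p_{\beta,\Lambda_\beta^n}(\beta\in C_n)\,g(\beta)\,d\beta+o(1),
\]
and Fatou's lemma gives the coverage claim.

Under (iv), choose $t$ such that $\p(v_nf(u\mid\G)>t\sqrt{\det J_n})\le\epsilon/2$ for all large $n$. Integrating the conditional density over the part of $D_n$ on which it is at most $t\sqrt{\det J_n}/v_n$ gives
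\[
\p\big(u\in D_n,\ \Vol(D_n)<c\,v_n\big)\le\epsilon/2+tc .
\]
Take $c=\epsilon/(2t)$, and combine this with the coverage claim and \eqref{eq:transfer}.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\noindent\textbf{Proof of Corollary~\ref{cor:prior}:}
Suppose that $\lmin(J_n)\ge1$. For $k\ge1$, let $C^{(k)}$ be the set \eqref{eq:set} at level $2^{-k-1}$. By Theorem~\ref{thm:volume}(a), we can choose constants $A_k$ with $A_{k+1}\ge2A_k$ and $\Vol(C^{(k)})\le A_kv_{n,p}/2$. Let $D^{(0)}=\emptyset$. Let $D^{(k)}$ be the union of $D^{(k-1)}$, $C^{(k)}$, and a Wald ellipsoid whose radius is chosen to make $\Vol(D^{(k)})=A_kv_{n,p}$. Define
\[
\Pi_n=\sum_{k\ge1}2^{-k}\,\mathrm{Unif}\big(D^{(\min\{k,n\})}\big).
\]
This distribution has a bounded density with bounded support, and the likelihood is continuous and positive. Their ratio can therefore be normalized to a proper prior, whose posterior is $\Pi_n$.

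The superlevel sets of the posterior density are the sets $D^{(k)}$. For $k<n$, the posterior mass outside $D^{(k)}$ is the nonrandom number
\[
\sum_{j>k}2^{-j}\big(1-A_k/A_{\min\{j,n\}}\big)\in[2^{-k-1},2^{-k}].
\]
For large $n$, the HPD set at level $\alpha$ is thus $D^{(k)}$ for a nonrandom $k\le\lceil\log_2(1/\alpha)\rceil$ satisfying $2^{-k-1}\le\alpha$. It contains $C^{(k)}$, which gives validity, and its volume is $A_kv_{n,p}$.

For optimality, take the credible sets of any competing prior and extend them by $\R^p$ on $\{\lmin(J_n)<1\}$. The proof of Theorem~\ref{thm:volume}(b) uses validity only under the rules $\Lambda_\beta^n$, for which $\p(\lmin(J_n)\ge1)\to1$. Hence \eqref{eq:lower} applies to these sets. \qed

\end{document}
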